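\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}[1]{\mathrm{E}[#1]}
\newcommand{\CE}[2]{\mathrm{E}[#1|#2]}
\newcommand{\PR}[1]{\mathrm{P}(#1)}
\newcommand{\MMSE}[2]{\mathrm{MMSE}(#1|#2)}
\newcommand{\normE}[1]{\|#1\|_{L^2}}
\newcommand{\normEr}[1]{\|#1\|_{L^r}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\markov}{\mathrel{-\mkern-6mu\circ\mkern-6mu-}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Markovian Continuity of the MMSE\\ via the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
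\maketitle

\begin{abstract}
Domanovitz and Khina proved that the minimum mean square error (MMSE) is
continuous in probability when the second moment of the parameter converges
and the approximating measurements are degraded versions of the limit
measurement. We give a short proof of this theorem under the same
assumptions. For a fixed measurement, the square root of the MMSE is a
seminorm of the parameter. Degradedness makes the square root of the limit
MMSE a value of that same seminorm, so the triangle inequality yields the
upper and lower bounds together. What remains follows from Fatou's lemma and
from a threshold test combined with Dynkin's lemma. The proof needs no
Skorokhod representation, no uniform integrability, no Blackwell theorem, and
no approximation by continuous functions. It also yields the $L^r$ continuity
of the estimator, and a necessary and sufficient condition for continuity
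when degradedness is not assumed.
\end{abstract}

\section{Introduction}
\label{s:intro}

\IEEEPARstart{T}{he} minimum mean square error (MMSE) measures how well a
random parameter $X$ can be recovered from a measurement $Y$. It is the usual
benchmark in filtering and regression, and over Gaussian channels it
determines the mutual information~\cite{GSV}. Because data are noisy and are
stored with finite precision, one would like
$\MMSE{X_n}{Y_n}$ to approach $\MMSE{X}{Y}$ whenever $(X_n,Y_n)$ approaches
$(X,Y)$.

This fails in general~\cite{WV,YL}. Domanovitz and
Khina~\cite[Theorem~III.3]{DK} showed that it holds for convergence in
probability if the second moment of $X_n$ converges to that of $X$ and
\begin{align}
\label{eq:Markov}
    X \markov Y \markov Y_n \qquad \text{for all } n .
\end{align}
They call this property \emph{Markovian continuity}. It covers both
quantization and vanishing independent noise.

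The purpose of this work is to prove their theorem more simply. The idea is
to compare $X_n$ with the limit \emph{error} $W = X - \CE{X}{Y}$.
Under~\eqref{eq:Markov}, $Y_n$ is of no use for estimating $W$, and so
\begin{align*}
    \MMSE{X}{Y} = \MMSE{W}{Y_n} \qquad \text{for all } n .
\end{align*}
The two MMSEs to be compared now share the measurement $Y_n$, and the
triangle inequality applies to their square roots.

Section~\ref{s:existing} reviews the earlier proofs and the ideas that we
borrow. Section~\ref{s:main} contains the whole proof.
Section~\ref{s:extension} draws further consequences, among them the other
three theorems of~\cite[Section~III]{DK}, and Section~\ref{s:summary} closes
with a discussion. The textbook facts that we use are stated in
Appendix~\ref{app:basics}.

\subsection{Notation}

Parameters are random vectors (RVecs) in $\reals^k$ and measurements are
RVecs in $\reals^m$. We write $x[i]$ for the entries of a vector $x$ and
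$\|x\|$ for its Euclidean norm; $x^2$ and $|x|^r$ are taken entrywise. For
$r \geq 1$, $\normEr{U}^r = \sum_i \E{|U[i]|^r}$. The distance from $y$ to a
set $F$ is $\dist(y,F)$, and $\ind{\cdot}$ is the indicator of an event. The
relation $X \markov Y \markov Z$ stands for conditional independence of $X$
and $Z$ given $Y$. Convergence in probability and in distribution are denoted
by $\xrightarrow{p}$ and $\xrightarrow{d}$. All functions are Borel
measurable, and equalities between RVecs hold almost surely (a.s.).

\section{Discussion of Existing Results}
\label{s:existing}

\begin{defn}[MMSE]
\label{def:MMSE}
    For RVecs $X$ and $Y$ with $\normE{X} < \infty$,
    \begin{align*}
        \MMSE{X}{Y} \triangleq \inf_h \normE{X - h(Y)}^2 .
    \end{align*}
\end{defn}

Conditional expectation is an orthogonal projection, so
\begin{subequations}
\label{eq:MMSE}
\begin{align}
    \MMSE{X}{Y} &= \normE{X - \CE{X}{Y}}^2
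    \label{eq:MMSE:error}
 \\ &= \normE{X}^2 - \normE{\CE{X}{Y}}^2 .
    \label{eq:MMSE:diff}
\end{align}
\end{subequations}

Without~\eqref{eq:Markov}, an arbitrarily small perturbation of the
measurement can reveal the parameter.

\begin{example}[{\cite[Example~II.2]{DK}}]
\label{ex:leak}
    Take $X_n = X$ uniform on $(0,1)$, an independent fair bit $Y$, and
    $Y_n = Y + X/n$. The fractional part of $Y_n$ determines $X$. Thus
    $\MMSE{X}{Y_n} = 0$ for every $n$, whereas $\MMSE{X}{Y} = 1/12$.
\end{example}

Upper semicontinuity (u.s.c.) in distribution was proved by Wu and
Verd\'u~\cite[Theorem~3]{WV} for uniformly bounded parameters, and by
Y\"uksel and Linder~\cite[Theorem~3.2]{YL} for a common parameter and a
bounded continuous cost. The stability of $\CE{X}{Y}$ under perturbations of
$Y$, with $X$ fixed, was studied by Bryc and Smole\'nski~\cite{BS} and by
Knudsen~\cite{Knudsen}. For Markovian continuity itself we know of two
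arguments, both from~\cite{DK}.

\emph{Via semicontinuity.} The proof given there treats the two bounds
separately. The upper bound~\cite[Appendix~B]{DK} moves to a new probability
space by Skorokhod's theorem, replaces the optimal estimator by a compactly
supported continuous function, and applies Vitali's theorem twice. The
replacement relies on the density of such functions in
$L^2$~\cite[Theorem~3.14]{Rudin}, a consequence of Lusin's theorem. The lower
bound combines Vitali's theorem, the triangle inequality and Blackwell's
theorem.

\emph{Via the estimator.} A shorter route is to apply~\eqref{eq:MMSE:diff} to
the $L^2$ convergence of the estimators in~\cite[Theorem~III.4]{DK}. This
avoids the theorems of Skorokhod and Blackwell. It still needs the continuous
approximation and both uses of Vitali's theorem, and it bounds the difference
between the estimators by five terms, spread over two lemmata.

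Several of our ingredients are known. The bound on the change of the root
MMSE under a change of parameter is used in the lower bound of~\cite{DK}, and
the tower-property consequence of~\eqref{eq:Markov} is used
in~\cite[Appendix~C]{DK}. The statement of Lemma~\ref{lem:recover} below is a
special case of~\cite[Lemma~III.2]{DK}. In the language of $\sigma$-algebras,
it says that $\sigma(Y)$ lies in Kud\=o's lower limit of
$\sigma(Y_n)$~\cite{Kudo,ABP}, or that $\sigma(Y_n)$ converges weakly to
$\sigma(Y)$~\cite{CMS}. Passing from indicators to general functions is
standard in that theory~\cite[Section~2]{Vidmar}, and enlarging a closed set
by $\delta$ is familiar from the portmanteau theorem~\cite{Billingsley}. The
use of Fatou's lemma to obtain convergence in mean is the well-known short
proof of a theorem of F.~Riesz; see~\cite{Novinger}. Our contribution is the
comparison with the limit error, together with the direct proof that these
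ingredients then give. No result about the continuity of conditional
expectations is assumed.

\section{Main Result}
\label{s:main}

The following is~\cite[Theorem~III.3]{DK}. Table~\ref{tab:tools} compares the
tools used in its three proofs.

\begin{thm}[Markovian continuity of the MMSE]
\label{thm:main}
    Suppose that the RVecs $X, Y, X_n, Y_n$ satisfy
    \begin{enumerate}
    \item \label{itm:conv}
        $(X_n,Y_n) \xrightarrow{p} (X,Y)$;
    \item \label{itm:moment}
        $\E{X_n^2} \to \E{X^2} < \infty$;
    \item \label{itm:Markov}
        $X \markov Y \markov Y_n$ for every $n$.
    \end{enumerate}
    Then $\MMSE{X_n}{Y_n} \to \MMSE{X}{Y}$.
\end{thm}

For a square-integrable RVec $U$, set
\begin{align*}
    d_n(U) \triangleq \sqrt{\MMSE{U}{Y_n}} = \normE{U - \CE{U}{Y_n}} .
\end{align*}
Being the norm of a linear function of $U$, $d_n$ is a seminorm. By
Definition~\ref{def:MMSE}, for every function $h$,
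\begin{align}
\label{eq:subopt}
    d_n(U) \leq \normE{U - h(Y_n)} ,
\end{align}
and in particular $d_n(U) \leq \normE{U}$.

The proof uses one lemma: in the limit, every function of $Y$ can be
recovered from $Y_n$.

\begin{lem}
\label{lem:recover}
    If $Y_n \xrightarrow{p} Y$ and $\normE{g(Y)} < \infty$, then
    $d_n(g(Y)) \to 0$.
\end{lem}

\begin{IEEEproof}
    Since $d_n^2$ is a sum over entries, we may take $g$ to be scalar. The
    set $\mathcal{K} = \{U \in L^2 : d_n(U) \to 0\}$ is a linear subspace of
    $L^2$. It is closed, because $\limsup_n d_n(U) \leq \normE{U - V}$ for
    every $V \in \mathcal{K}$.

    Let $F \subseteq \reals^m$ be closed and nonempty, and let $\delta > 0$.
    Guess that $Y \in F$ exactly when $\dist(Y_n,F) \leq \delta$. This guess
    can be wrong only if $\|Y_n - Y\| > \delta$ or
    $0 < \dist(Y,F) \leq 2\delta$. Hence, by~\eqref{eq:subopt},
    \begin{align}
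    \label{eq:test}
    \begin{aligned}
        d_n^2(\ind{Y \in F}) &\leq \PR{\|Y_n - Y\| > \delta}
     \\ &\quad + \PR{0 < \dist(Y,F) \leq 2\delta} .
    \end{aligned}
    \end{align}
    Letting $n \to \infty$ and then $\delta \downarrow 0$ gives
    $\ind{Y \in F} \in \mathcal{K}$.

    The class of Borel sets $B$ with $\ind{Y \in B} \in \mathcal{K}$ thus
    contains all closed sets. It is stable under differences of nested sets
    because $\mathcal{K}$ is linear, and under countable increasing unions
    because $\mathcal{K}$ is closed. By Dynkin's lemma, it contains every
    Borel set. So $\mathcal{K}$ contains the simple functions of $Y$, and
    hence their $L^2$ limit $g(Y)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
    Discard the finitely many $n$ with $\normE{X_n} = \infty$. Set
    \begin{align}
    \label{eq:W}
        \hat{X} \triangleq \CE{X}{Y}, \qquad W \triangleq X - \hat{X} .
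    \end{align}
    Assumption~\ref{itm:Markov} gives $\CE{W}{Y,Y_n} = 0$, and hence
    $\CE{W}{Y_n} = 0$. Thus $d_n(W) = \normE{W} = \sqrt{\MMSE{X}{Y}}$, and
    \begin{subequations}
    \label{eq:key}
    \begin{align}
        &\left| \sqrt{\MMSE{X_n}{Y_n}} - \sqrt{\MMSE{X}{Y}} \right|
        \nonumber
     \\ &\qquad = |d_n(X_n) - d_n(W)|
        \label{eq:key:Markov}
     \\ &\qquad \leq \normE{X_n - X} + d_n(\hat{X}) ,
        \label{eq:key:triangle}
    \end{align}
    \end{subequations}
    where \eqref{eq:key:triangle} is the triangle inequality applied to
    $X_n - W = (X_n - X) + \hat{X}$.

    The second term in~\eqref{eq:key:triangle} tends to zero by
    Lemma~\ref{lem:recover}. So does the first: in the parallelogram identity
    \begin{align*}
        \normE{X_n - X}^2
        = 2\normE{X_n}^2 + 2\normE{X}^2 - \normE{X_n + X}^2 ,
    \end{align*}
    we have $\normE{X_n}^2 \to \normE{X}^2$ by assumption~\ref{itm:moment},
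    and $\liminf_n \normE{X_n + X}^2 \geq 4\normE{X}^2$ by
    assumption~\ref{itm:conv} and Fatou's lemma.
\end{IEEEproof}

\begin{remark}
    Lemma~\ref{lem:recover} is the case $X_n = X = g(Y)$ of
    Theorem~\ref{thm:main}, in which~\eqref{eq:Markov} holds automatically.
    Every proof of the theorem must therefore establish it in some form.
\end{remark}

\begin{table}[t]
\centering
\caption{Tools used in the proofs of Theorem~\ref{thm:main}.}
\label{tab:tools}
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{@{}lccc@{}}
\toprule
 & Via semi- & Via the & This \\
Step & continuity~\cite{DK} & estimator~\cite{DK} & work \\
\midrule
Change of probability space & Skorokhod & --- & --- \\
Separate lower bound & Blackwell & --- & --- \\
Continuous approximant $\hat{g}$ & Lusin & Lusin & --- \\
$\hat{g}(Y_n) \to \hat{g}(Y)$ in $L^2$ & Vitali & Vitali & --- \\
From closed sets to Borel sets & (implicit) & (implicit) & Dynkin \\
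$X_n \to X$ in $L^2$ & Vitali & Vitali & Fatou \\
\bottomrule
\end{tabular}

\smallskip
\parbox{0.95\columnwidth}{``Implicit'' refers to the regularity of Borel
measures, on which Lusin's theorem rests. The density of continuous functions
also relies on that of simple functions.}
\end{table}

\section{Extension: Estimators and Non-Markovian Measurements}
\label{s:extension}

The same argument gives more. Throughout, $\hat{X}$ and $W$ are as
in~\eqref{eq:W}, and $n$ is large enough for the relevant moment of $X_n$ to
be finite.

\subsection{Continuity of the Estimator}

The next result is~\cite[Theorem~III.4]{DK}.

\begin{thm}[Markovian continuity of the estimator]
\label{thm:estimator}
    Let $1 \leq r < \infty$. Suppose that assumptions~\ref{itm:conv}
    and~\ref{itm:Markov} of Theorem~\ref{thm:main} hold and that
    $\E{|X_n|^r} \to \E{|X|^r} < \infty$. Then
    $\CE{X_n}{Y_n} \to \CE{X}{Y}$ in $L^r$.
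\end{thm}

\begin{IEEEproof}
    Working entrywise, take $k = 1$, and set
    $d_{n,r}(U) \triangleq \normEr{U - \CE{U}{Y_n}}$. Conditional expectation
    is a contraction of $L^r$, so this seminorm satisfies
    \begin{align*}
        d_{n,r}(U) = d_{n,r}(U - h(Y_n)) \leq 2 \normEr{U - h(Y_n)}
    \end{align*}
    for bounded $h$. The proof of Lemma~\ref{lem:recover} therefore applies
    in $L^r$, with $(d_{n,r}/2)^r$ in place of $d_n^2$ in~\eqref{eq:test},
    and gives $d_{n,r}(\hat{X}) \to 0$. As before $\CE{W}{Y_n} = 0$, so
    \begin{align*}
        \CE{X_n}{Y_n} - \hat{X}
        = \CE{X_n - X}{Y_n} - (\hat{X} - \CE{\hat{X}}{Y_n}) .
    \end{align*}
    The right-hand side has $L^r$ norm at most
    $\normEr{X_n - X} + d_{n,r}(\hat{X})$. Finally, the nonnegative variables
    \begin{align*}
        2^{r-1}(|X_n|^r + |X|^r) - |X_n - X|^r
    \end{align*}
    converge in probability to $2^r|X|^r$. Fatou's lemma and the moment
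    assumption then give $\limsup_n \E{|X_n - X|^r} \leq 0$.
\end{IEEEproof}

\subsection{Dropping the Markov Restriction}

The Markov restriction served only to evaluate $d_n(W)$. Evaluating it in
general identifies the size of any discontinuity.

\begin{thm}[Exact condition for continuity]
\label{thm:exact}
    Under assumptions~\ref{itm:conv} and~\ref{itm:moment} of
    Theorem~\ref{thm:main},
    \begin{align}
    \label{eq:exact}
    \begin{aligned}
        \MMSE{X_n}{Y_n} &= \MMSE{X}{Y}
     \\ &\quad - \normE{\CE{W}{Y_n}}^2 + o(1) .
    \end{aligned}
    \end{align}
    Hence $\MMSE{X_n}{Y_n} \to \MMSE{X}{Y}$ if and only if
    $\CE{W}{Y_n} \to 0$ in $L^2$.
\end{thm}

\begin{IEEEproof}
    Neither the inequality~\eqref{eq:key:triangle} nor the convergence of its
    two terms used assumption~\ref{itm:Markov}. Thus
    $d_n(X_n) - d_n(W) \to 0$. Since $d_n(W) \leq \normE{W}$, also
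    $d_n^2(X_n) - d_n^2(W) \to 0$. By~\eqref{eq:MMSE},
    $d_n^2(W) = \MMSE{X}{Y} - \normE{\CE{W}{Y_n}}^2$.
\end{IEEEproof}

In Example~\ref{ex:leak}, $W = X - 1/2$ is a function of $Y_n$, and the
correction term in~\eqref{eq:exact} equals $1/12$. The condition in
Theorem~\ref{thm:exact} is a counterpart, for a single parameter, of the
orthogonal convergence of $\sigma$-algebras of Alonso and
Brambila-Paz~\cite{ABP}; see also~\cite[Remark~4.5]{Vidmar}.

The two results on convergence in distribution,
\cite[Theorems~III.1 and~III.2]{DK}, now follow. This is our only use of
Skorokhod's theorem.

\begin{cor}[u.s.c.\ and continuity in distribution]
    If $(X_n,Y_n) \xrightarrow{d} (X,Y)$ and
    $\E{X_n^2} \to \E{X^2} < \infty$, then
    \begin{align*}
        \limsup_{n \to \infty} \MMSE{X_n}{Y_n} \leq \MMSE{X}{Y} .
    \end{align*}
    Suppose further that, for every $n$, $X_n = X$ and there is an RVec
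    $Y'_n$ such that $(X,Y'_n)$ has the law of $(X,Y)$ and
    $X \markov Y'_n \markov Y_n$. Then $\MMSE{X}{Y_n} \to \MMSE{X}{Y}$.
\end{cor}

\begin{IEEEproof}
    The MMSE depends only on the joint law. For the first claim, Skorokhod's
    theorem thus lets us assume a.s.\ convergence, and~\eqref{eq:exact}
    applies. The second claim follows, as in~\cite{DK}, from the matching
    bound
    \begin{align*}
        \MMSE{X}{Y_n} &\geq \MMSE{X}{Y'_n,Y_n}
     \\ &= \MMSE{X}{Y'_n} = \MMSE{X}{Y} ,
    \end{align*}
    whose first equality holds because $X \markov Y'_n \markov Y_n$.
\end{IEEEproof}

\section{Discussion and Future Work}
\label{s:summary}

Each assumption of Theorem~\ref{thm:main} has one role in~\eqref{eq:key}. The
Markov restriction gives the equality. The convergence of $X_n$ and of its
second moment removes the first term of the bound, and the convergence of
$Y_n$ removes the second. Only the metric of $\reals^m$ was used, so the proof
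also covers measurements in any separable metric space.

The bound~\eqref{eq:key} holds for each $n$. For instance, if
$\hat{X} = g(Y)$ with $g$ Lipschitz on $\reals^m$ with constant $\ell$, then
\eqref{eq:subopt} with $h = g$ bounds the gap between the root MMSEs by
$\normE{X_n - X} + \ell\normE{Y_n - Y}$. One could seek rates for
discontinuous estimators starting from~\eqref{eq:test}.

We have not revisited the results of~\cite{DK} on linear estimation and on
general costs. The identity $d_n(W) = \normE{W}$ relies on the quadratic cost,
and it is natural to ask what replaces it for a metric cost.

\appendices

\section{Background}
\label{app:basics}

Besides the basic properties of conditional expectation, we use the following
facts; see~\cite{Kallenberg} for the first three.

\begin{enumerate}
\item \emph{Conditional independence.} If $X \markov Y \markov Z$ and $X$ is
    integrable, then $\CE{X}{Y,Z} = \CE{X}{Y}$.
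\item \emph{Fatou's lemma.} If $V_n \geq 0$ and $V_n \xrightarrow{p} V$, then
    $\E{V} \leq \liminf_n \E{V_n}$. (To reduce this to the a.s.\ version,
    take a subsequence attaining the limit inferior, and then a further
    subsequence that converges a.s.)
\item \emph{Dynkin's lemma.} Let a class of sets contain the whole space and
    be stable under differences of nested sets and under countable increasing
    unions. If it contains a family that is stable under finite
    intersections, such as the closed sets, then it contains the
    $\sigma$-algebra generated by that family.
\item \emph{Simple functions} are dense in $L^r(\mu)$ for every probability
    measure $\mu$ and every $1 \leq r < \infty$~\cite[Theorem~3.13]{Rudin}.
\item \emph{Skorokhod's theorem} (not used in Section~\ref{s:main}). If RVecs
    $Z_n$ converge in distribution to $Z$, then some probability space
    carries RVecs $\tilde{Z}_n$ and $\tilde{Z}$, with the laws of $Z_n$ and
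    $Z$, such that $\tilde{Z}_n \to \tilde{Z}$
    a.s.~\cite[Section~6]{Billingsley}.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{GSV}
D.~Guo, S.~Shamai (Shitz), and S.~Verd\'u, ``Mutual information and minimum
mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory},
vol.~51, no.~4, pp.~1261--1282, 2005.

\bibitem{WV}
Y.~Wu and S.~Verd\'u, ``Functional properties of minimum mean-square error and
mutual information,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~3,
pp.~1289--1301, 2012.

\bibitem{YL}
S.~Y\"uksel and T.~Linder, ``Optimization and convergence of observation
channels in stochastic control,'' \emph{SIAM J. Control Optim.}, vol.~50,
no.~2, pp.~864--887, 2012.

\bibitem{DK}
E.~Domanovitz and A.~Khina, ``Markovian continuity of the MMSE,''
arXiv:2504.14659, 2025. Numbering follows the revised version.

\bibitem{BS}
W.~Bryc and W.~Smole\'nski, ``On the stability problem for conditional
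expectation,'' \emph{Statist. Probab. Lett.}, vol.~15, pp.~41--46, 1992.

\bibitem{Knudsen}
T.~S. Knudsen, ``Semicontinuity of conditional expectations with respect to
the conditioning random variable,'' Technical University of Denmark, Tech.
Rep., 1996.

\bibitem{Rudin}
W.~Rudin, \emph{Real and Complex Analysis}, 3rd~ed. McGraw-Hill, 1987.

\bibitem{Kudo}
H.~Kud\=o, ``A note on the strong convergence of $\sigma$-algebras,''
\emph{Ann. Probab.}, vol.~2, no.~1, pp.~76--83, 1974.

\bibitem{ABP}
A.~Alonso and F.~Brambila-Paz, ``$L^p$-continuity of conditional
expectations,'' \emph{J. Math. Anal. Appl.}, vol.~221, no.~1, pp.~161--176,
1998.

\bibitem{CMS}
F.~Coquet, J.~M\'emin, and L.~S{\l}omi\'nski, ``On weak convergence of
filtrations,'' \emph{S\'eminaire de Probabilit\'es}, vol.~35, pp.~306--328,
2001.

\bibitem{Vidmar}
M.~Vidmar, ``A couple of remarks on the convergence of $\sigma$-fields on
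probability spaces,'' arXiv:1606.02848, 2016.

\bibitem{Billingsley}
P.~Billingsley, \emph{Convergence of Probability Measures}, 2nd~ed. Wiley,
1999.

\bibitem{Novinger}
W.~P. Novinger, ``Mean convergence in $L^p$ spaces,'' \emph{Proc. Amer. Math.
Soc.}, vol.~34, pp.~627--628, 1972.

\bibitem{Kallenberg}
O.~Kallenberg, \emph{Foundations of Modern Probability}, 2nd~ed. Springer,
2002.

\end{thebibliography}

\end{document}
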